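\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\law}{\overset{\texttt{law}}{\longrightarrow}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}
\title{\small\bf OPTIMAL DRIFT ESTIMATION FOR GAUSSIAN ORNSTEIN-UHLENBECK PROCESSES:\\ SPECTRAL GAPS AND THE CAUCHY LAW}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $dX_t=\theta X_tdt+dG_t$, $X_0=0$, be observed on $[0,T]$, where $\theta\neq0$ and $G$ is a continuous centered Gaussian process with stationary increments and spectrum $E$. Put $\rho=\frac12(\theta+M_E(i\theta))$, where $M_E$ is the Martin function of $\C\setminus E$. This number equals $\max(\theta,0)$ if $E=\R$ and is strictly larger otherwise. We construct a single estimator, using no information on $G$, whose error decays almost surely with exponent at least $\rho$ whenever $\rho>0$. A finite exponent $\rho$ is locally minimax among noises with spectrum $E$. It is optimal for $G$ itself, even when the law of $G$ is known, if $E$ has finitely many gaps, all bounded, and the spectral density is a.e.\ positive on $E$ and decays at most polynomially. For a known noise we also find the exact rate and an efficient estimator with a standard Cauchy limit, provided that $\theta>0$ or $E\neq\R$, and that the laws on finite intervals are not mutually singular. Thus one gap in the spectrum, however narrow, makes least squares exponentially suboptimal when $\theta>0$ and allows exponentially fast estimation when $\theta<0$.
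\end{abstract}

\section{Introduction}
Let $X$ be the solution of
\begin{equation}\label{OU}
X_0=0,\qquad dX_t=\theta X_tdt+dG_t,\quad t\geq0,
\end{equation}
where $G$ is a continuous centered Gaussian process with stationary increments. We ask how accurately $\theta$ can be recovered from $\{X_t,\ t\in[0,T]\}$ as $T\to\infty$.

For Brownian noise there are two classical regimes. When $\theta<0$ (ergodic case) the rate is $\sqrt T$ and the limit is normal. When $\theta>0$ (non-ergodic case) the rate is $e^{\theta T}$ and the limit is Cauchy; see \cite{BS}. For fractional Brownian motion, the first regime was treated by Hu and Nualart \cite{HN}. The second was treated by Belfadli, Es-Sebaiy and Ouknine \cite{BEO}, who showed for $H>\frac12$ that the pathwise least squares estimator (LSE) satisfies
\begin{equation}\label{LSE}
\widehat\theta_T=\frac{X_T^2}{2\int_0^TX_t^2dt},\qquad e^{\theta T}(\widehat\theta_T-\theta)\law2\theta\,\mathcal C(1),
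\end{equation}
where $\mathcal C(1)$ is the standard Cauchy law. Tanaka \cite{Tanaka} found that maximum likelihood multiplies the limit by $\sqrt{\sin\pi H}$. The result (\ref{LSE}) has since been carried over to many Gaussian noises \cite{EEO,AAE,Lu}, always with the exponent $\theta$. For $\theta<0$ and noise with stationary increments, see \cite{SV}.

Neither the estimator nor the limit in (\ref{LSE}) involves $H$. This suggests that the exponent $\theta$ and the Cauchy law are consequences of the explosion, and that the noise can only affect constants. We show that both impressions are wrong. The optimal exponent depends on the support $E$ of the spectral measure of $G$, and is given by
\begin{equation}\label{rho}
\rho_E(\theta)=\frac{\theta+M_E(i\theta)}{2},
\end{equation}
where $M_E$ is the Martin function defined in Section 2. We have $\rho_\R(\theta)=\theta^+$, and $\rho_E(\theta)>\theta^+$ as soon as $E\neq\R$. Like the LSE, an estimator attaining (\ref{rho}) needs no knowledge of the noise. Moreover, when $E\ne\R$ the Cauchy law appears for both signs of $\theta$.

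The reason is that $X_t$ is the sum of a stationary process and a random multiple of $e^{\theta t}$, and a gap allows a filter of length $T$ to separate the two with exponential accuracy. Two features of the model are essential here. The gap must be exact: adding an independent Brownian motion to $G$ brings the exponent back to $\theta^+$. Also, for $\theta<0$ the term in $e^{\theta t}$ is present because $X$ does not start in equilibrium.

The analytic side has close precedents. Grenander and Szeg\H o \cite{GS} related best linear estimation to Christoffel functions. Rosenblatt \cite{Ros} discovered that a spectral gap makes the prediction error of a stationary sequence exponentially small. Growth of orthogonal polynomials at the rate of a Green function is the subject of \cite{ST}, and its Martin function analogue for Dirac operators is developed in \cite{EGL}. Lemmas \ref{filter}, \ref{harm} and \ref{ET} below are in this tradition, and we prove them in the form we need. To our knowledge the statistical results are new. They rest on an observable error bound that is valid for every noise (Lemma \ref{check}) and on a trace inequality that needs no regularity of the spectral measure (Lemma \ref{trace}).

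Section 2 collects the spectral and potential theoretic tools. Section 3 contains the results. For an unknown noise and $\rho_E(\theta)>0$, Theorem \ref{adaptive} gives an estimator and confidence intervals with
\[
\limsup_{T\to\infty}\frac1T\log|\widetilde\theta_T-\theta|\leq-\rho_E(\theta)\quad\mbox{almost surely.}
\]
For a known noise in a non-singular model, with $\theta>0$ or $E\ne\R$, Theorem \ref{cauchy} gives the exact rate and an efficient estimator $\theta_T^*$. Theorem \ref{optimal} shows that (\ref{rho}), when finite, is locally minimax among noises with spectrum $E$, and gives a condition under which it is optimal for an individual noise. For an unknown noise our optimality claim concerns the exponent only. As an example, if the frequencies $|y|<b$ are removed from a fractional Brownian motion, then for every $H\in(0,1)$, $b>0$ and $\theta\neq0$,
\[
e^{\frac12(\theta+\sqrt{\theta^2+b^2})T}\,(\theta^*_T-\theta)\law c\,\mathcal C(1),
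\]
with an explicit $c>0$ (Proposition \ref{highpass}).

\section{Preliminaries}
Throughout, $G_0=0$ and $G$ is not identically zero. Its spectral measure $\mu$ is the symmetric measure with $\int(1+y^2)^{-1}\mu(dy)<\infty$ such that
\[
\EE(G_tG_s)=\int_\R\frac{(e^{ity}-1)(e^{-isy}-1)}{y^2}\,\mu(dy).
\]
We write $E=\operatorname{supp}\mu$, and $m$ for the density of the absolutely continuous part of $\mu$. Fractional Brownian motion has $\mu(dy)=c_H|y|^{1-2H}dy$ with $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$. Unless stated otherwise, $\theta\neq0$.

For a real piecewise $C^1$ function $\psi$ on $[0,T]$, put $\widehat\psi(z)=\int_0^T\psi(t)e^{zt}dt$. Let $\cB_T$ be the space of these transforms. The Riemann-Stieltjes integral $G(\widehat\psi):=\int_0^T\psi\,dG$ has variance $\|\widehat\psi\|^2$, where
\[
\|f\|^2=\int_\R|f(iy)|^2\mu(dy).
\]
Let $\cH$ be the real Hilbert space of functions on $i\R$ with $f(-iy)=\overline{f(iy)}$ and $\|f\|<\infty$, and let $\cH_T$ be the closure of $\cB_T$ in $\cH$. On an enlarged probability space, $f\mapsto G(f)$ extends to an isonormal process on $\cH$.

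Every $\psi$ is a limit in $L^1$, with uniformly bounded variation, of dyadic step functions and also of functions in $C_c^\infty(0,T)$. The transforms then converge pointwise and, by dominated convergence, in $\cH$.

The operator
\[
R_\theta f(z)=\frac{f(\theta)-f(z)}{\theta-z}
\]
maps $\cB_T$ to itself, since it corresponds to $\psi\mapsto\int_\cdot^Te^{\theta(t-\cdot)}\psi(t)dt$. From $X_t=\int_0^te^{\theta(t-s)}dG_s$ we get, for $f=\widehat\psi$ and every real $\theta$,
\begin{equation}\label{basic}
\int_0^T\psi X\,dt=G(R_\theta f),\qquad \int_0^T\psi\,dX=\theta\int_0^T\psi X\,dt+G(f).
\end{equation}
Set
\[
v(z)=\frac1{\theta-z},\qquad \xi=G(v),\qquad \sigma^2=\EE\xi^2=\int_\R\frac{\mu(dy)}{\theta^2+y^2}>0.
\]
Our estimators are instrumental variable ratios $\vartheta(\psi)=\int_0^T\psi\,dX/\int_0^T\psi X\,dt$, taken to be $0$ if the denominator vanishes. By (\ref{basic}),
\begin{equation}\label{error}
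\vartheta(\psi)-\theta=\frac{G(f)}{f(\theta)\xi-G(vf)},\qquad\mbox{and}\quad\|vf\|\leq\frac{\|f\|}{|\theta|}.
\end{equation}

For comparison, let $\theta>0$. Since $X_t=e^{\theta t}\xi-G(ve^{tz})$, expanding the squares gives
\[
X_T^2-2\theta\int_0^TX_t^2dt=2\xi e^{\theta T}G\Big(\frac{e^{Tz}}{\theta+z}\Big)+O_P(T).
\]
The last Gaussian variable has variance $\sigma^2$, and $e^{-2\theta T}\int_0^TX_t^2dt\to\xi^2/(2\theta)$ in probability. So the error of the LSE has exact order $e^{-\theta T}$ for every noise.

Formula (\ref{error}) leads to the extremal quantity
\[
K_T(\theta)=\sup\{f(\theta)^2:\ f\in\cB_T,\ \|f\|\leq1\}\in(0,\infty].
\]
It is nondecreasing in $T$, and the substitution $t\mapsto T-t$ gives
\begin{equation}\label{reflect}
K_T(\theta)=e^{2\theta T}K_T(-\theta).
\end{equation}
Hence $e^{-2\theta^+T}K_T(\theta)$ is nondecreasing. If $K_T(\theta)<\infty$, there is a unit vector $k_{T,\theta}\in\cH_T$ with
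\[
f(\theta)=K_T(\theta)^{1/2}\langle f,k_{T,\theta}\rangle,\qquad f\in\cB_T.
\]
If $K_T(\theta)=\infty$, the model is degenerate. Indeed, take $\widehat\psi_n(\theta)=1$ with $\|\widehat\psi_n\|\to0$, and let $\theta'\ne\theta$. The statistic $\int\psi_ndX-\theta'\int\psi_nXdt$ tends in probability to $0$ under the drift $\theta'$ and to $(\theta-\theta')\xi\neq0$ under $\theta$. The two laws on $[0,T]$ are therefore mutually singular.

The Szeg\H o-Krein theorem (see \cite{DM}) states that, for $a>0$,
\begin{equation}\label{SK}
\lim_{T\to\infty}K_T(-a)=\frac1{4\pi a\,\mathcal G_a(m)},\qquad \mathcal G_a(m)=\exp\Big(\frac1\pi\int_\R\frac{a\log m(y)}{a^2+y^2}dy\Big).
\end{equation}
The limit is infinite if the integral is $-\infty$, which is the case when $E\neq\R$.

We turn to potential theory. A \emph{finite-gap set} is a symmetric set $E=\R\setminus\bigcup_{j=1}^g(a_j,b_j)$, where $g\geq0$ and the intervals are bounded with disjoint closures. Its symmetric Martin function $M_E$, also called the Akhiezer-Levin function, is the unique continuous function on $\C$ that vanishes on $E$, is harmonic off $E$, and equals $|\Im w|+O(1)$. The following facts are classical; see \cite{EY}. We have $M_E(w)=M_E(\bar w)=M_E(-w)$. On the closed upper half-plane $M_E=\Im\Theta$, where
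\[
\Theta'(w)=\prod_{j=1}^g\frac{w-c_j}{\sqrt{(w-a_j)(w-b_j)}},\qquad\Theta(w)=w+O(1),
\]
and the points $c_j\in(a_j,b_j)$ make the integral of $\Theta'$ over each gap vanish. The function $M_E$ is positive off $E$, uniformly continuous, and subharmonic on $\C$ with Riesz measure $\pi^{-1}d\Re\Theta$ on $\R$. In particular
\[
\eta(\delta):=\sup\{M_E(w):\operatorname{dist}(w,E)\leq\delta\}\longrightarrow0\quad\mbox{as }\delta\to0.
\]
By the maximum principle, $M_E$ increases when $E$ decreases, and $M_E(w)>|\Im w|$ off $E$ if $g\geq1$. For $E=\R\setminus(-b,b)$ we have $M_E(i\theta)=\sqrt{\theta^2+b^2}$.

Any closed symmetric set $E$ is a decreasing intersection of finite-gap sets. We define $M_E$ as the supremum of $M_{E'}$ over the finite-gap sets $E'\supset E$, and $\rho_E(\theta)\in[\theta^+,\infty]$ by (\ref{rho}). Then $\rho_E(\theta)=\theta^+$ if and only if $E=\R$.

Finally we recall two Gaussian inequalities, with absolute constants $C$. If $W\neq0$ is a polynomial of degree at most two in Gaussian variables, then by Carbery and Wright \cite{CW},
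\begin{equation}\label{CW}
P\big(|W|\leq\varepsilon(\EE W^2)^{1/2}\big)\leq C\sqrt\varepsilon.
\end{equation}
If $S$ is an operator on $\cH_T$ with Hilbert-Schmidt distance $\|S-I\|_\HS\leq\frac12$, then the formula for Gaussian relative entropy and Pinsker's inequality give
\begin{equation}\label{TV}
d_{TV}\big((G(Sf))_{f\in\cH_T},\,(G(f))_{f\in\cH_T}\big)\leq C\|S-I\|_\HS.
\end{equation}

\section{Asymptotic behavior of the optimal estimators}
\subsection{Consistency and rate when the noise is unknown}
For $\psi\in C_c^\infty(0,T)$ let $Z_j=(-1)^j\int_0^T\psi^{(j)}X\,dt$, $j=0,1,2$, so that $\vartheta(\psi)=Z_1/Z_0$. Define
\[
\Delta(\psi)=\Big|1-\frac{Z_0Z_2}{Z_1^2}\Big|,
\]
with $\Delta(\psi)=\infty$ if $Z_0Z_1=0$. This is the normalized Hankel determinant of Prony's method, and it vanishes if $X$ is a pure exponential. For $L\geq1$, let $J(\psi,L)$ be the closed interval with center $\vartheta(\psi)$ and radius $L\Delta(\psi)|\vartheta(\psi)|$ if $L\Delta(\psi)<1$, and let $J(\psi,L)=\R$ otherwise.

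Fix a probability density $\varphi\in C_c^\infty(0,1)$. Fix also a sequence $(\chi_j,S_j)_{j\geq1}$, with $S_j$ a positive integer and $\chi_j\in C_c^\infty(0,S_j)$, such that $\{\chi_j:S_j=S\}$ is dense in $L^1(0,S)$ for every positive integer $S$. For an integer $T\geq1$ form the convolution powers
\[
\psi_{T,j}=\varphi*\chi_j^{*\lfloor(T-1)/S_j\rfloor}\in C_c^\infty(0,T),\qquad1\leq j\leq T.
\]
Let $\psi_T$ be the first of these that minimizes $\Delta$. With $C_0\geq1$ the absolute constant of Lemma \ref{check}, put
\[
\widetilde\theta_T=\vartheta(\psi_T),\qquad J_T(\alpha)=J\big(\psi_T,(C_0T/\alpha)^3\big),\quad\alpha\in(0,1).
\]
For real $T\geq1$ we use $\lfloor T\rfloor$. Nothing in this construction depends on $\theta$ or $\mu$.

\begin{theorem}\label{adaptive}
The following holds for every noise $G$ as in Section 2.
\begin{itemize}
\item[i)] $P(\theta\in J_T(\alpha))\geq1-\alpha$ for all $\theta\in\R$, $T\geq1$ and $\alpha\in(0,1)$.
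\item[ii)] If $\theta>0$, or if $\theta<0$ and $E\neq\R$, then for each $\alpha$, almost surely,
\[
\limsup_{T\to\infty}\frac1T\log|\widetilde\theta_T-\theta|\leq-\rho_E(\theta),\qquad
\limsup_{T\to\infty}\frac1T\log\operatorname{length}J_T(\alpha)\leq-\rho_E(\theta).
\]
\end{itemize}
\end{theorem}

The proof uses two lemmas. The first provides good filters. The second shows that a bad filter is unlikely to have a small $\Delta$.

\begin{lemma}\label{filter}
For every $\rho<\rho_E(\theta)$ there is $j$ such that $\sup_{y\in E}|\widehat\chi_j(iy)|<e^{-\rho S_j}|\widehat\chi_j(\theta)|$.
\end{lemma}

\begin{lemma}\label{check}
There is an absolute constant $C_0$ such that $P(\theta\notin J(\psi,L))\leq C_0L^{-1/3}$ for every noise, every $\theta\in\R$, every $\psi\in C_c^\infty(0,T)$ and every $L\geq1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{filter}]
By the definition of $M_E$ we may enlarge $E$ and assume that it is a finite-gap set. The required inequality is stable under small changes in $L^1$, so it is enough to obtain it for some integer $S$ and some $\chi\in C_c^\infty(0,S)$.

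Write $M=M_E$, and let $\nu(x)=x/\pi+O(1)$ be the Riesz mass of $[0,x]$. The function $\nu$ is continuous. Since $M$ is even and of order one, Hadamard's representation of subharmonic functions \cite[Chapter 4]{HK} reads
\[
M(w)-M(i\theta)=\int_0^\infty L_w(x)\,d\nu(x),\qquad L_w(x)=\log\Big|\frac{x^2-w^2}{x^2+\theta^2}\Big|.
\]
Let $x_1<x_2<\cdots$ be the jump points of $\lfloor n\nu\rfloor$, and consider the entire function
\[
F_n(w)=\prod_{k\geq1}\frac{x_k^2-w^2}{x_k^2+\theta^2},\qquad F_n(\pm i\theta)=1.
\]
Integration by parts shows that $\log|F_n(w)|-n(M(w)-M(i\theta))$ is at most the total variation of $L_w$. Now $e^{2L_w(x)}$ is a quadratic polynomial in $(x^2+\theta^2)^{-1}$, so $L_w$ has at most two intervals of monotonicity. Also, if $|\Im w|\geq\delta$, then $|x\pm w|\geq c_\delta(1+x)/(1+|w|)$, and therefore $\sup_x|L_w(x)|\leq C_\delta+2\log(1+|w|)$. It follows that
\begin{equation}\label{product}
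|F_n(w)|\leq C_\delta(1+|w|)^8e^{n(M(w)-M(i\theta))},\qquad|\Im w|\geq\delta,
\end{equation}
with $C_\delta$ independent of $n$. Moreover $|F_n(y+is)|\leq|F_n(y+i\delta)|$ for $|s|\leq\delta$, because this holds for each factor.

By the Paley-Wiener-Schwartz theorem, $F_n$ is the Fourier transform of a real even distribution supported in $[-n,n]$. Thus $\widehat\varphi(z)e^{nz}F_n(-iz)=\widehat\chi(z)$ for some $\chi\in C_c^\infty(0,2n+1)$. By (\ref{product}) and the rapid decay of $\widehat\varphi(iy)$,
\[
\widehat\chi(\theta)=\widehat\varphi(\theta)e^{n\theta},\qquad\sup_{y\in E}|\widehat\chi(iy)|\leq C'_\delta e^{n(\eta(\delta)-M(i\theta))}.
\]
We conclude by choosing $\delta$ with $\eta(\delta)<2(\rho_E(\theta)-\rho)$, and then $n$ large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{check}]
Let $f=\widehat\psi$, $U_0=G(f)$ and $U_1=G(zf)$. Applying (\ref{basic}) to $\psi$ and to $-\psi'$ gives $Z_1=\theta Z_0+U_0$ and $Z_2=\theta Z_1+U_1$. Hence
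\begin{equation}\label{W}
W:=Z_1^2-Z_0Z_2=Z_1U_0-Z_0U_1.
\end{equation}
When $Z_0Z_1\ne0$ we have $\Delta(\psi)=|W|/Z_1^2$ and $|\vartheta(\psi)-\theta|/|\vartheta(\psi)|=|U_0/Z_1|$. So the event $\theta\notin J(\psi,L)$ implies
\[
L|W|<V:=\min(Z_1^2,|Z_1U_0|).
\]
We may assume that $U_0$ and $Z_1$ have positive variance and, after scaling $\psi$, that $\EE U_0^2=1$. Put $s^2=\EE Z_1^2$ and $d=\min(s,s^2)$, so that $\EE V\leq d$. We claim that $\EE W^2\geq cd^2$ for an absolute constant $c>0$.

The symmetry of $\mu$ gives $\EE(U_0U_1)=0$. Therefore there are independent standard normal variables $g_0,g_1,g_2$ such that $U_0=g_0$, $U_1$ is a multiple of $g_1$, and $Z_1=\beta_0g_0+\beta_1g_1+\beta_2g_2$. All norms on quadratic forms in three variables are equivalent, so it suffices to find a coefficient of $W$ of modulus at least $d/10$.

If $\theta\neq0$, write $U_1=\theta tg_1$. Then $W=Z_1(g_0-tg_1)+tg_0g_1$, and the coefficients of $g_0^2$, $g_0g_2$, $g_1^2$, $g_0g_1$ are
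\[
\beta_0,\qquad\beta_2,\qquad-t\beta_1,\qquad\beta_1+t-t\beta_0.
\]
If the first three have modulus less than $d/10$, then $|\beta_1|\geq0.9s$ and $|t|\leq\min(1,s)/9$. The fourth then has modulus at least $s/2$. If $\theta=0$, then $Z_1=g_0$ and $d=1$. Choosing $g_2$ so that $Z_0$ lies in the span of $g_0,g_1,g_2$, we see that the coefficient of $g_0^2$ in (\ref{W}) is $1$. This proves the claim.

By Markov's inequality and (\ref{CW}),
\[
P(L|W|<V)\leq P(V>L^{1/3}d)+P(|W|<L^{-2/3}d)\leq C_0L^{-1/3},
\]
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adaptive}]
We may take $T$ to be an integer. Point i) follows from Lemma \ref{check} and a union bound over the $T$ filters.

For ii), note that $\rho_E(\theta)>0$. Fix $0<\rho<\rho_E(\theta)$ and take $j$ from Lemma \ref{filter}. Rescaling a filter does not change $\Delta$, so we work with $f_T=\widehat\psi_{T,j}/\widehat\psi_{T,j}(\theta)$. Since $\widehat\varphi(iy)$ decreases rapidly,
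\begin{equation}\label{good}
f_T(\theta)=1,\qquad\|f_T\|+\|zf_T\|+\|vf_T\|\leq Ce^{-\rho T}.
\end{equation}
By the Borel-Cantelli lemma, $G(f_T)$, $G(zf_T)$ and $G(vf_T)$ are almost surely $O(Te^{-\rho T})$. For this filter we thus have $Z_0\to\xi\neq0$ and $Z_1\to\theta\xi$, and (\ref{W}) gives
\[
\Delta(\psi_T)\leq\Delta(\psi_{T,j})=O(Te^{-\rho T})\quad\mbox{almost surely.}
\]
By i) and the Borel-Cantelli lemma, $\theta\in J_T(T^{-2})$ for all large $T$. Consequently
\[
|\widetilde\theta_T-\theta|=O(T^{10}e^{-\rho T})\,|\widetilde\theta_T|.
\]
In particular $\widetilde\theta_T\to\theta$. Both assertions follow by letting $\rho\uparrow\rho_E(\theta)$.
\end{proof}

From (\ref{good}) and the monotonicity of $K_T$ we also obtain, for every noise and every $\theta\neq0$,
\begin{equation}\label{Klower}
\liminf_{T\to\infty}\frac1{2T}\log K_T(\theta)\geq\rho_E(\theta).
\end{equation}

\subsection{Asymptotic distribution and efficiency when the noise is known}
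In this subsection $\mu$ is known and $K_T(\theta)<\infty$ for all $T$. By Lemma \ref{pick} below, this condition does not depend on $\theta\ne0$. For $a\neq0$ choose $\phi_{T,a}\in C_c^\infty(0,T)$ with $\|\widehat\phi_{T,a}-k_{T,a}\|\leq1/T$. Let $s_T=1$ if $|X_T|>T$, and $s_T=-1$ otherwise. Let $a_T$ be a point of $T^{-1/2}(\mathbb Z+\frac12)$ nearest to $\vartheta(\phi_{T,s_T})$. We define
\[
\theta_T^*=\vartheta(\phi_{T,a_T}).
\]

\begin{theorem}\label{cauchy}
Assume that $K_T(\theta)<\infty$ for all $T$ and that $K_T(\theta)/T\to\infty$. The second condition holds whenever $\theta>0$ or $E\neq\R$. Put $r_T=\sigma K_T(\theta)^{1/2}$.
\begin{itemize}
\item[i)] For every bounded family $(h_T)$, under the drift $\theta_T=\theta+h_T/r_T$,
\[
r_T(\theta_T^*-\theta_T)\law\mathcal C(1).
\]
\item[ii)] Let $\ell(x)$ be a bounded, continuous, nondecreasing function of $|x|$. Any estimators $\bar\theta_T$ satisfy
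\[
\lim_{c\to\infty}\liminf_{T\to\infty}\sup_{|\theta'-\theta|\leq c/r_T}\EE_{\theta'}\ell\big(r_T(\bar\theta_T-\theta')\big)\geq\EE\,\ell(\mathcal C(1)).
\]
\end{itemize}
\end{theorem}

We again use two lemmas. The first rests on the Blaschke factor argument familiar from de Branges spaces \cite{dB}. It shows that a rough guess of $\theta$ suffices to choose the filter, however fast $r_T$ grows. The second bounds the information carried by the stationary part of $X$.

\begin{lemma}\label{pick}
If $K_T(\theta)<\infty$, then $K_T(a)<\infty$ for all $a\neq0$. If moreover $a\theta>0$, then
\[
\langle k_{T,a},k_{T,\theta}\rangle^2\geq\frac{4a\theta}{(a+\theta)^2}.
\]
\end{lemma}

\begin{lemma}\label{trace}
If $K_T(\theta)<\infty$, the operator $A_T:\cH_T\to\cH$, $A_Tf=vf$, satisfies
\[
\|A_T\|_\HS^2\leq\frac{T+2\sigma K_T(\theta)^{1/2}}{2|\theta|}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{pick}]
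Let $a\theta>0$ and $a\neq\theta$. If $f\in\cB_T$ and $f(a)=0$, then $\frac{z+a}{z-a}f=f+2aR_af$ belongs to $\cB_T$ and has the same norm as $f$. Evaluating it at $\theta$ gives
\[
|\langle f,k_{T,\theta}\rangle|\leq q\|f\|,\qquad q=\Big|\frac{\theta-a}{\theta+a}\Big|<1.
\]
So the kernel of the linear functional $f\mapsto f(a)$ is not dense, and the functional is bounded. The same inequality shows that the projection of $k_{T,\theta}$ on $k_{T,a}^\perp$ has norm at most $q$. Since $1-q^2=4a\theta/(a+\theta)^2$, the stated bound follows. Finiteness for $a\theta<0$ follows from (\ref{reflect}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{trace}]
Let $n$ be a power of $2$, and put
\[
\delta=T/n,\qquad r=e^{\theta\delta},\qquad\zeta=e^{\delta z},\qquad e_\delta(z)=(\zeta-1)/z.
\]
The transforms of step functions of mesh $\delta$ form the space $V_n$ of products $e_\delta\,p(\zeta)$, where $p$ is a real polynomial of degree less than $n$. If such a product has norm zero, then $p(r)=0$ because $K_T(\theta)<\infty$, and $e_\delta\,p(\zeta)/(\zeta-r)$ also has norm zero. By induction $p=0$. So $V_n$ has an orthonormal basis $f_1,\ldots,f_n$.

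The map
\[
e_\delta\,p(\zeta)\longmapsto e_\delta\,\frac{p(\zeta)-p(r)}{\zeta-r}
\]
is nilpotent on $V_n$, so its trace is zero. Since $\sum_jf_j(\theta)^2\leq K_T(\theta)$, this gives
\[
\Big|\sum_{j=1}^n\Big\langle\frac{f_j}{\zeta-r},f_j\Big\rangle\Big|
=\Big|\sum_{j=1}^n\frac{f_j(\theta)}{e_\delta(\theta)}\Big\langle\frac{e_\delta}{\zeta-r},f_j\Big\rangle\Big|
\leq\frac{K_T(\theta)^{1/2}}{e_\delta(\theta)}\Big\|\frac{e_\delta}{\zeta-r}\Big\|.
\]
On the imaginary axis $|\zeta|=1$, and we have
\[
\frac{1-r^2}{|\zeta-r|^2}=1+2r\Re\frac1{\zeta-r},\qquad|v|\leq\frac{\delta e^{|\theta|\delta}}{|\zeta-r|}.
\]
Combining these relations,
\[
\sum_{j=1}^n\|vf_j\|^2\leq\frac{\delta e^{2|\theta|\delta}}{|1-r^2|}\left(T+\frac{2r\delta}{e_\delta(\theta)}K_T(\theta)^{1/2}\Big\|\frac{e_\delta}{\zeta-r}\Big\|\right).
\]
Let $n\to\infty$. Then $\delta/|1-r^2|\to1/(2|\theta|)$, $\delta/e_\delta(\theta)\to1$, and $e_\delta/(\zeta-r)\to-v$ pointwise. The last convergence is dominated by $C/(1+|y|)$, because $|\zeta-1|\leq2|\zeta-r|$, $|e_\delta|\leq\delta$ and $|\zeta-r|\geq|1-r|$. Hence $\|e_\delta/(\zeta-r)\|\to\sigma$. The spaces $V_n$ increase and their union is dense in $\cH_T$, so the left-hand side tends to $\|A_T\|_\HS^2$.
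\end{proof}

\begin{proof}[Proof of Theorem \ref{cauchy}]
The assertion about the second condition follows from (\ref{Klower}). Write $k_T=k_{T,\theta}$. The operator $R_\theta$ extends to $\cH_T$ by
\begin{equation}\label{R}
R_\theta f=r_T\langle f,k_T\rangle\frac v\sigma-A_Tf.
\end{equation}

\emph{Step 1: approximation by an operator of rank one.} For $f\in\bigcup_S\cB_S$ we have $\langle f,k_T\rangle=f(\theta)K_T(\theta)^{-1/2}\to0$. As $k_T$ lies in the closure of this union, $k_T\to0$ weakly in $\cH$. By (\ref{R}), the vectors $R_\theta k_T/r_T\in\cH_T$ converge in norm to $v/\sigma$. Orthonormalizing, we obtain unit vectors $u_T\in\cH_T$ with $u_T\perp k_T$ and $u_T\to v/\sigma$. Put $Q_Tf=\langle f,k_T\rangle u_T$. Then $Q_T^2=0$, and Lemma \ref{trace} gives
\begin{equation}\label{rankone}
\|R_\theta/r_T-Q_T\|_\HS\leq\|v/\sigma-u_T\|+\|A_T\|_\HS/r_T\longrightarrow0.
\end{equation}

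\emph{Step 2: the limit experiment.} Observing $X$ is equivalent to observing $Y_t=X_t-\theta\int_0^tX_sds$. Write $Y(\widehat\psi)=\int_0^T\psi\,dY$. Under the drift $\theta+\varepsilon$, (\ref{basic}) gives $Y(f)=G((I+\varepsilon R_{\theta+\varepsilon})f)$. On $\cB_T$ we have $R_{\theta+\varepsilon}-R_\theta=\varepsilon R_\theta R_{\theta+\varepsilon}$. Hence, whenever $I-\varepsilon R_\theta$ is invertible on $\cH_T$,
\begin{equation}\label{Ylaw}
Y(f)=G\big((I-\varepsilon R_\theta)^{-1}f\big),
\end{equation}
and $Y$ extends to $\cH_T$ by continuity.

Take $\varepsilon=h/r_T$ with $h$ in a bounded set. Since $(I-hQ_T)^{-1}=I+hQ_T$, (\ref{rankone}) shows that the inverse in (\ref{Ylaw}) exists for large $T$ and that
\[
\|(I-\varepsilon R_\theta)^{-1}(I+hQ_T)^{-1}-I\|_\HS\longrightarrow0
\]
uniformly in $h$. By (\ref{TV}), the law of $Y$ is within $o(1)$ in total variation of the law of $G\circ(I+hQ_T)$. Under the latter law,
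\begin{equation}\label{limit}
(Y(u_T),Y(k_T))=(N_1,\,N_2+hN_1),
\end{equation}
where $N_1,N_2$ are independent standard normal variables. The coordinates orthogonal to $u_T$ and $k_T$ are independent of this pair, and their law does not depend on $h$. In particular, the laws under $\theta+h_T/r_T$ are contiguous to those under $\theta$.

\emph{Step 3: proof of ii).} In (\ref{limit}) give $h$ the prior $\mathcal N(0,\tau^2)$. The posterior is normal with variance $(N_1^2+\tau^{-2})^{-1}$, so by Anderson's lemma the Bayes risk is $\EE\,\ell(N_2(N_1^2+\tau^{-2})^{-1/2})$. Since $\ell$ is bounded, the Bayes risk for the prior conditioned on $[-c,c]$ tends to this value as $c\to\infty$. By Step 2, the left-hand side of ii) is at least this value. Letting $\tau\to\infty$ proves ii).

\emph{Step 4: proof of i).} We first work under the drift $\theta$. Since $X_T-e^{\theta T}\xi$ has variance $\sigma^2$, we have $P(s_T=\operatorname{sign}\theta)\to1$. For $f=\widehat\phi_{T,a}$, formula (\ref{error}) becomes
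\begin{equation}\label{ratio}
r_T\big(\vartheta(\phi_{T,a})-\theta\big)=\frac{G(f)}{\langle f,k_T\rangle\xi/\sigma-G(vf)/r_T}.
\end{equation}
For $a=\operatorname{sign}\theta$, Lemma \ref{pick} shows that $|\langle f,k_T\rangle|$ stays away from $0$, so (\ref{ratio}) is tight. As $r_T/\sqrt T\to\infty$, with probability tending to one $a_T$ is one of the at most three grid points within $T^{-1/2}$ of $\theta$. For each of these deterministic points, Lemma \ref{pick} gives $\min_\pm\|f\pm k_T\|\to0$. The ratio (\ref{ratio}) is unchanged when $f$ changes sign, and so
\[
r_T(\theta_T^*-\theta)-\frac{Y(k_T)}{Y(u_T)}\longrightarrow0\quad\mbox{in probability.}
\]
By contiguity this also holds under $\theta_T$. By (\ref{limit}), $r_T(\theta_T^*-\theta)-h_T$ converges in law to $N_2/N_1$, which is standard Cauchy.
\end{proof}

\subsection{Optimality of the exponent}
Following the terminology of \cite{ST}, we call $\mu$ \emph{regular at} $\theta$ if $\frac1{2T}\log K_T(\theta)\to\rho_E(\theta)$.

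\begin{theorem}\label{optimal}
Let $\theta\neq0$ and assume that $\rho_E(\theta)<\infty$.
\begin{itemize}
\item[i)] If $\mu$ is regular at $\theta$, then for every $\rho>\rho_E(\theta)$ and all estimators $\bar\theta_T$, which may depend on $\mu$,
\[
\sup_{|\theta'-\theta|\leq1/T}P_{\theta'}\big(|\bar\theta_T-\theta'|>e^{-\rho T}\big)\longrightarrow1.
\]
\item[ii)] There is a finite symmetric measure $\omega$ carried by $E$, and depending only on $E$, such that $\mu+\varepsilon\omega$ is regular at $\theta$ for every $\varepsilon>0$.
\item[iii)] Suppose that $E$ is a finite-gap set, that $m>0$ a.e.\ on $E$, and that $m(y)\geq|y|^{-p}$ for some $p>0$ and all large $|y|$. Then $\mu$ itself is regular at $\theta$.
\end{itemize}
\end{theorem}

By i) and ii), every such noise has arbitrarily small perturbations, with the same spectrum, for which the exponent of $\widetilde\theta_T$ cannot be beaten. We need two upper bounds on $K_T$.

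\begin{lemma}\label{harm}
There is a finite symmetric measure $\omega$ carried by $E$ such that, whenever $\rho_E(\theta)<\infty$,
\[
f(\theta)^2\leq\max(|\theta|,|\theta|^{-1})\,e^{2\rho_E(\theta)T}\int|f(iy)|^2\omega(dy)\qquad\mbox{for all $T>0$ and $f\in\cB_T$.}
\]
\end{lemma}

\begin{lemma}\label{ET}
Under the assumptions of Theorem \ref{optimal} iii), $\limsup_{T\to\infty}\frac1{2T}\log K_T(\theta)\leq\rho_E(\theta)$.
\end{lemma}

In both proofs we associate with $f\in\cB_T$ the entire function $F(w)=e^{-iwT/2}f(iw)$. It satisfies
\begin{equation}\label{F}
|F(w)|\leq C_fe^{T|\Im w|/2},\qquad|F(y)|=|f(iy)|\ \ (y\in\R),\qquad f(\theta)=e^{\theta T/2}F(-i\theta).
\end{equation}

\begin{proof}[Proof of Lemma \ref{harm}]
Let $E_n$ be finite-gap sets decreasing to $E$, and let $\omega_n(w,\cdot)$ be the harmonic measure of $\C\setminus E_n$ at $w$. The function $|F|^2e^{-TM_{E_n}}$ is bounded, continuous, and subharmonic off $E_n$. It is therefore dominated by the integral of its boundary values, which gives
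\[
f(\theta)^2\leq e^{2\rho_{E_n}(\theta)T}\int|f(iy)|^2\omega_n(i|\theta|,dy).
\]
We have $\rho_{E_n}\leq\rho_E$. Harnack's inequality in the upper half-plane gives $\omega_n(i|\theta|,\cdot)\leq\max(|\theta|,|\theta|^{-1})\,\omega_n(i,\cdot)$. Let $\omega$ be a vague limit point of the symmetric probability measures $\omega_n(i,\cdot)$. It is carried by $E$. Since $|f(iy)|^2$ is continuous and vanishes at infinity, we can pass to the limit.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ET}]
Let $q(w)=\int_I\log|w-x|dx$, where $I\subset E$ is an interval of length one. This function is continuous, harmonic off $E$, and equal to $\log(1+|w|)+O(1)$. Take $f\in\cB_T$ with $0<\|f\|\leq1$, and put
\[
U=\log|F|-\tfrac T2M_E-pq.
\]
Then $U$ is upper semicontinuous, bounded above, and subharmonic off $E$. By the maximum principle, $U^*:=\sup_\C U=\sup_EU$. Below, constants do not depend on $f$ or $T$.

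Fix $\delta<1$ smaller than the length of every component of $E$, and let $y\in E$. Apply the sub-mean inequality to $\log|F|$ on the circle $|w-y|=\delta$. Then bound $U$, in each half-plane, by the Poisson integral of its values on $\R$. We obtain
\begin{equation}\label{submean}
U(y)\leq\int_\R U(x)\kappa(x)dx+\tfrac T2\eta(\delta)+C,\qquad
\kappa(x)=\frac1{2\pi^2}\int_0^{2\pi}\frac{\delta|\sin t|\,dt}{|x-y-\delta e^{it}|^2}.
\end{equation}
Here $\kappa$ is a probability density, and $\kappa\geq1/(20\delta)$ on $[y-\delta,y+\delta]$.

By the assumptions on $m$, there is $\gamma=\gamma(\delta)>0$ such that $\{x\in E:m(x)e^{2pq(x)}<\gamma\}$ has measure at most $\delta/2$. So $E\cap[y-\delta,y+\delta]$ contains a set $B$ of measure $\delta/2$ on which $e^{-2pq}\leq m/\gamma$. Jensen's inequality gives
\[
\frac2\delta\int_BU\,dx\leq\frac12\log\Big(\frac2{\delta\gamma}\int_B|F|^2m\,dx\Big)\leq\frac12\log\frac2{\delta\gamma}.
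\]
In (\ref{submean}) we use this bound for the part $(20\delta)^{-1}1_B$ of $\kappa$, which has mass $1/40$, and the bound $U\leq U^*$ for the rest. Taking the supremum over $y\in E$ gives
\[
U^*\leq\tfrac{39}{40}U^*+\tfrac T2\eta(\delta)+C_\delta,
\]
that is, $U^*\leq20T\eta(\delta)+40C_\delta$. By (\ref{F}), $|f(\theta)|\leq C'_\delta e^{T(\rho_E(\theta)+20\eta(\delta))}$. Letting $\delta\to0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
The measure $\mu+\varepsilon\omega$ has support $E$ and dominates $\varepsilon\omega$. Its noise is continuous because $\omega$ is finite. So ii) follows from Lemma \ref{harm} and (\ref{Klower}). Likewise iii) follows from Lemma \ref{ET} and (\ref{Klower}).

For i), regularity implies that $K_T(\theta)$ is finite for all $T$. By (\ref{R}) and Lemma \ref{trace},
\[
\|R_\theta\|_\HS\leq C(T+K_T(\theta))^{1/2}=o(e^{\rho T}).
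\]
Fix an integer $n$ and consider the drifts $\theta_j=\theta+3je^{-\rho T}$, $1\leq j\leq n$. For large $T$ they lie within $1/T$ of $\theta$. By (\ref{Ylaw}) and (\ref{TV}), their laws are within $o(1)$ of $P_\theta$ in total variation. The events $\{|\bar\theta_T-\theta_j|\leq e^{-\rho T}\}$ are disjoint, so for some $j$ the corresponding event has $P_{\theta_j}$-probability at most $1/n+o(1)$. Since $n$ is arbitrary, i) follows.
\end{proof}

\subsection{Exact rates in examples}
For fractional Brownian motion and $\theta>0$, (\ref{reflect}) and (\ref{SK}) give $r_T\sim e^{\theta T}/(2\theta\sqrt{\sin\pi H})$, in agreement with \cite{Tanaka}. We now remove the low frequencies from this noise.

\begin{proposition}\label{highpass}
Let $\mu(dy)=c_H|y|^{1-2H}1_{\{|y|\geq b\}}dy$, with $H\in(0,1)$ and $b>0$. Let $\theta\neq0$ and $M=\sqrt{\theta^2+b^2}$. Then
\[
K_T(\theta)\sim\frac{(M+b)^{2H-1}}{4\pi c_HM}\,e^{(\theta+M)T},\qquad
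e^{\frac12(\theta+M)T}(\theta_T^*-\theta)\law\frac{\sqrt{4\pi c_HM}}{\sigma\,(M+b)^{H-1/2}}\;\mathcal C(1).
\]
\end{proposition}

\begin{proof}
Let $\mathcal P_T$ be the space of entire functions of exponential type at most $T/2$ that decrease rapidly on $\R$. Since $\mu$ is symmetric, allowing complex filters does not change $K_T$. By (\ref{F}), $e^{-\theta T}K_T(\theta)$ is thus the squared norm of $F\mapsto F(-i\theta)$ on $\mathcal P_T\subset L^2(\mu)$.

Separating the even and odd parts, which are orthogonal, write
\[
F(w)=F_0\big(\sqrt{w^2-b^2}\big)+wF_1\big(\sqrt{w^2-b^2}\big),
\]
where $F_0,F_1$ range over the even elements of $\mathcal P_T$. A change of variable gives
\[
\int|F|^2d\mu=\sum_{j=0}^1\int_\R|F_j(x)|^2m_j(x)dx,\qquad m_j(x)=c_H|x|(x^2+b^2)^{j-H}.
\]
Hence $e^{-\theta T}K_T(\theta)=D_0+\theta^2D_1$, where $D_j$ is the squared norm of evaluation at $iM$ on the even elements of $\mathcal P_T\subset L^2(m_j)$.

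Formula (\ref{SK}) with $a=M$ applies to $m_0$ and to $m_1/(M^2+x^2)$. It then holds for $m_1$ as well, with smooth filters. Indeed, multiplication by $M-z$ maps the transforms of $C_c^\infty(0,\infty)$ onto those that vanish at $M$, and $\mathcal G_M(M^2+x^2)=4M^2$. The constraint at $M$ costs nothing: it can be met by subtracting a multiple of $e^{S(z-M)}\widehat\varphi(z)$, whose norm and value at $-M$ tend to $0$ as $S\to\infty$.

So on the whole of $\mathcal P_T\subset L^2(m_j)$, evaluation at $\pm iM$ has squared norm asymptotic to $e^{MT}/(4\pi M\mathcal G_M(m_j))$. The two unit vectors representing these evaluations are asymptotically orthogonal. Indeed, for the weight $m_j$, the vector $k_{T,-M}$ converges in norm because $K_T(-M)$ is bounded, while $k_{T,M}\to0$ weakly as in Step 1 above. The isometry $F(w)\mapsto F(-w)$ exchanges the two evaluations, so restricting to even functions asymptotically halves the squared norm:
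\[
D_j\sim\frac{e^{MT}}{8\pi M\mathcal G_M(m_j)},\qquad\mathcal G_M(m_j)=c_HM(M+b)^{2j-2H}.
\]
Since $1+\theta^2/(M+b)^2=2M/(M+b)$, the first assertion follows. The second is Theorem \ref{cauchy} i).
\end{proof}

Our last result shows that, at integer times, the monotonicity noted after (\ref{reflect}) is the only restriction on $K_T$. In particular the exact rate in Theorem \ref{cauchy} can be arbitrarily fast.

\begin{proposition}
Fix $\theta\neq0$ and positive numbers $(\kappa_n)_{n\geq1}$. There is a noise with $K_n(\theta)=\kappa_n$ for all $n$ if and only if $e^{-2\theta^+n}\kappa_n$ is nondecreasing.
\end{proposition}

\begin{proof}
Necessity was shown in Section 2. For sufficiency we may assume $\theta<0$ by (\ref{reflect}). Put $x=e^\theta\in(0,1)$.

By Verblunsky's theorem \cite[Chapter 1]{Simon}, any sequence $\alpha_j\in(-1,1)$ determines a conjugation-invariant probability measure $\lambda$ on the unit circle whose orthonormal polynomials satisfy
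\[
p_0=1,\qquad p_{j+1}(x)=\frac{xp_j(x)-\alpha_jp_j^*(x)}{\sqrt{1-\alpha_j^2}},
\]
where $p_j^*(x)=x^jp_j(1/x)$ and $|xp_j(x)|<|p_j^*(x)|$. As $\alpha_j$ ranges over $(-1,1)$, the number $p_{j+1}(x)^2$ takes every value in $[0,\infty)$. So we can arrange that $\sum_{j<n}p_j(x)^2=\kappa_n/\kappa_1$ for all $n$.

Let $\mu$ be the $2\pi$-periodic lift of $\lambda$ to $\R$. For $\psi$ on $[0,n]$ put $P_s(\zeta)=\sum_{j<n}\psi(s+j)\zeta^j$. Parseval's identity gives
\[
\|\widehat\psi\|^2=\int_0^1\|P_s\|^2_{L^2(\lambda)}ds,\qquad\mbox{while}\qquad\widehat\psi(\theta)=\int_0^1e^{\theta s}P_s(x)ds.
\]
The first identity shows that the noise is Brownian on each interval of length one, hence continuous. By the Cauchy-Schwarz inequality, with equality for $P_s=e^{\theta s}\sum_{j<n}p_j(x)p_j$,
\[
K_n(\theta)=\int_0^1e^{2\theta s}ds\ \sum_{j<n}p_j(x)^2.
\]
Multiplying $\mu$ by a constant completes the proof.
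\end{proof}

\end{document}
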